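# A Sharp Limit for Monotone Studentization of the Two-Sample $L^2$-Norm Test With Normal Data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The $L^2$-norm test for two means compares the squared distance between the sample means with a critical value computed from the pooled sample covariance matrix. In one dimension, Student's critical value is exact at every level. We ask how nearly this can be matched in dimension $p\ge2$. The samples are normal with a common, arbitrary and possibly singular covariance, the level is $\alpha\le1/4$, and the critical value is required to be monotone in the sample covariance. With total sample size $n$, we show that the ratio of size to level can tend to one, uniformly in the covariance, if and only if $\log(1/\alpha)=o(\sqrt n)$. An explicit critical value covers this whole range. When $\log(1/\alpha)/\sqrt n\to\infty$, every valid monotone critical value is conservative by an unbounded factor at a covariance of rank two. We also construct monotone critical values whose size error is smaller than every power of $1/n$, uniformly in the dimension. For large $n$, the best attainable absolute error at the worst level lies between $\exp\{-4(n/\log n)^{1/2}\}$ and $\exp(-n^{1/80})$.

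**KEYWORDS:** Confidence ball; High-dimensional data; Minimax lower bound; Studentization; Welch–Satterthwaite $\chi^2$-approximation.

## 1. Introduction

Tests based on the Euclidean distance between sample means are standard tools when the number of variables is large. They are often applied to many sets of variables at once, and then their size must be accurate at very small levels. We study how accurate it can be.

Suppose we have two independent samples

$$\mathbf y_{i1},\ldots,\mathbf y_{in_i}\ \text{ iid from }\ \mathcal N_p(\boldsymbol\mu_i,\Sigma),\qquad i=1,2,\tag{1}$$

where $\Sigma\ne0$ is unknown and may be singular, and $p$ is unrelated to $n=n_1+n_2$. The null hypothesis is $H_0:\boldsymbol\mu_1=\boldsymbol\mu_2$. With $\hat\Sigma$ the pooled sample covariance matrix, we consider tests that reject when

$$T=(n_1n_2/n)\|\bar{\mathbf y}_1-\bar{\mathbf y}_2\|^2>c(\hat\Sigma).\tag{2}$$

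Inverting (2) gives a Euclidean confidence ball for $\boldsymbol\mu_1-\boldsymbol\mu_2$.

The use of $T$ goes back to Dempster (1958). Bai and Saranadasa (1996) obtained a critical value from a normal approximation; see also Chen and Qin (2010). Zhang, Guo, Zhou, and Cheng (2019) used the Welch–Satterthwaite (W–S) approximation $\beta\chi^2_d$ instead. Their aim was to cover singular and nearly singular covariances, for which $d$ may be as small as 1 or 2.

Two moments do not suffice for every $\Sigma$. In their compound symmetry example with correlation $p^{-1/4}$, the approximating law is asymptotically normal, while the true law is asymptotically a standardized $\chi^2_1$. Even with known $\beta$ and $d$, the size at level $0.05$ then tends to about $0.068$. This raises the question of what the best choice of $c(\hat\Sigma)$ can achieve.

Some restriction on $c$ is needed. A coin toss has exact size, and a function of remote digits of $\operatorname{tr}(\hat\Sigma)$ can imitate a coin toss. We require $c$ to be *monotone*:

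$$c(\mathbf M)\le c(\mathbf M')\quad\text{whenever }\mathbf M'-\mathbf M\text{ is nonnegative definite.}\tag{3}$$

Thus more scatter never gives a smaller ball. The true null quantile has this property as a function of $\Sigma$. So do Student's critical value and the parametric bootstrap critical value. We do not claim it for the W–S critical value.

Our contributions, all for model (1) and levels $\alpha\le1/4$, are as follows.

First, we prove a lower bound for all monotone critical values in every dimension $p\ge2$. The worst-case relative size error cannot tend to zero unless $\log(1/\alpha)=o(\sqrt n)$. No smoothness or invariance is assumed. There is no such restriction when $p=1$.

Second, the condition is sufficient. An explicit critical value has relative error of order at most $\log(1/\alpha)\log(n/\alpha)/n$ in this range, uniformly in $p$ and $\Sigma$.

Third, for $\alpha\ge\exp(-n^{1/80})$ and large $n$, we construct a monotone critical value with relative error at most $\exp(-n^{1/80})$, again uniformly in $p$ and $\Sigma$. Together with the lower bound, this shows that the optimal absolute error at the worst level is smaller than every power of $1/n$ but is not exponentially small in $n$.

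The closest classical work concerns the univariate Behrens–Fisher problem. Welch (1947) derived a formal series for an exact critical value, and Linnik (1968) showed that sufficiently regular exact solutions do not exist. We borrow Linnik's device of continuing the size analytically in the nuisance parameter. The obstruction we find, a zero of a Bessel function, comes from the spherical shape of (2) and yields a quantitative bound.

Iterated calibration gives any fixed order of accuracy in smooth problems of fixed dimension (Hall and Martin 1988; Beran 1990). Koltchinskii and Zhilova (2021) developed iterated bias reduction for normal models whose dimension grows more slowly than $n$. Our construction belongs to this family, but it places no restriction on $p$ or $\Sigma$.

For arbitrary covariances, Wang and Xu (2022) gave an asymptotically exact randomization test that does not need normality. Naumov et al. (2026) and Zhilova (2026) bounded the Gaussian approximation error over balls and ellipsoids, and Bailly et al. (2026) bounded the W–S error for given weights. To our knowledge, neither the range of attainable levels nor dimension-free accuracy beyond all polynomial orders was known for monotone tests of the form (2).

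Exact tests of other forms do exist. Rotation tests (Langsrud 2005) use a critical value that depends on $\bar{\mathbf y}_1-\bar{\mathbf y}_2$. One can also rank a quadratic form among its values on residual contrasts, as in Wang (2027). That procedure depends on a choice of basis and cannot reach levels below $1/(n-1)$ without further randomization.

Section 2 states the main results, and Section 3 contains concluding remarks. All proofs are in the Appendix.

## 2. Main Results

Throughout, $0<\alpha\le1/4$, and

$$m=n-2,\qquad N=n-1,\qquad \ell=\log(1/\alpha).$$

The letters $C$, $\kappa$ and $n_0$ denote positive absolute constants whose values may change between occurrences. The variables $Z_1,Z_2,\ldots$ are iid standard normal.

Set $\mathbf w=(n_1n_2/n)^{1/2}(\bar{\mathbf y}_1-\bar{\mathbf y}_2)$, so that $T=\|\mathbf w\|^2$. We can write $m\hat\Sigma=\mathbf X\mathbf X^\top$, where under $H_0$ the $N$ columns of $\mathbf Y=(\mathbf w,\mathbf X)$ are iid $\mathcal N_p(\mathbf 0,\Sigma)$.

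A critical value is a Borel map $c$ from the nonnegative definite $p\times p$ matrices to $[0,\infty]$. It may depend on $n$, $p$ and $\alpha$. Its size is $\alpha_c(\Sigma)=\Pr\{T>c(\hat\Sigma)\}$, computed under $H_0$. We study

$$\varepsilon_{n,p}(\alpha)=\inf_{c\text{ monotone}}\ \sup_{\Sigma\neq0}\left|\frac{\alpha_c(\Sigma)}{\alpha}-1\right|.\tag{4}$$

The choice $c=\infty$ shows that $\varepsilon_{n,p}(\alpha)\le1$. Student's test shows that $\varepsilon_{n,1}(\alpha)=0$.

### 2.1. A Critical Value Based on the Sample Eigenvalues

Let $\mathbf s=(s_1,\ldots,s_m)$ consist of the $m$ largest eigenvalues of $m\hat\Sigma$, with zeros appended if $p<m$. These are the eigenvalues of $\mathbf X^\top\mathbf X$. By Weyl's inequality, any function of $\mathbf s$ that is nondecreasing in each coordinate satisfies (3). Define

$$\hat P(x)=\Pr\Big\{\sum_{j=1}^m(s_j-x)Z_j^2>0\ \Big|\ \mathbf s\Big\},\qquad c_0(\hat\Sigma)=\inf\{x:\hat P(x)\le\alpha\}.\tag{5}$$

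Equivalently, $\hat P(x)=\Pr(\|\mathbf X\mathbf v\|^2>x\mid\mathbf X)$ for $\mathbf v$ uniform on the unit sphere of $\mathbb R^m$. Hence $c_0$ is monotone, and $\hat P(x)$ is the Rao–Blackwell unbiased estimator of the null probability $\Pr(T>x)$; compare Ghurye and Olkin (1969). The $p$-value $\hat P(T)$ can be computed by Imhof's (1961) method. The sample eigenvalues need not be consistent for those of $\Sigma$.

**Theorem 1.** Assume (1). There are absolute constants $C,\kappa,n_0$ such that, for $n\ge n_0$, $\ell\le\kappa\sqrt n$ and every $p$,

$$\sup_{\Sigma\ne0}\left|\frac{\alpha_{c_0}(\Sigma)}{\alpha}-1\right|\le C\,\frac{\ell(\ell+\log n)}{n}.$$

The proof is a short application of a sampling inequality of Klartag and Regev (2011).

### 2.2. A Lower Bound for All Monotone Critical Values

In one dimension, plugging in the sample variance is also accurate when $\ell=o(\sqrt n)$, and Student's correction removes this restriction. One might expect a similar correction to exist for $c_0$. The following example shows the difficulty. Write $\Sigma_2=\operatorname{diag}(1,1,0,\ldots,0)$.

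*Example 1.* Suppose $c$ is monotone, homogeneous of degree one, and has size at most $\alpha$ at every covariance of rank one. Let $F$ be the upper $\alpha$-quantile of $F_{1,m}$. Then $c(\hat\Sigma)\ge F\lambda_{\max}(\hat\Sigma)$. At $\Sigma_2$ we have $T\sim\chi^2_2$ and $\lambda_{\max}(\hat\Sigma)\ge\operatorname{tr}(\hat\Sigma)/2$, so

$$\alpha_c(\Sigma_2)\le\{1+F/(2m)\}^{-m}.$$

For fixed $n$ and $\alpha\to0$, we have $\alpha\asymp F^{-m/2}$, and the size is $O(\alpha^2)$.

The next theorem locates the level at which this conflict begins. It does not assume homogeneity.

**Theorem 2.** Assume (1) and $p\ge2$.

(a) If $n\ge n_0$ and $\ell\ge3(n/\log n)^{1/2}$, then

$$\varepsilon_{n,p}(\alpha)\ge\frac1{12}\exp\Big(-\frac{12n}{\ell^2}\Big).$$

(b) If $n\ge3$, $c$ is monotone, and $\alpha_c(\Sigma)\le2\alpha$ for all $\Sigma\ne0$, then

$$\alpha_c(\Sigma_2)\le C\alpha\exp\{-\min(\ell^2/n,\ \ell)/64\}.$$

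**Corollary 1.** Assume (1). Let $n\to\infty$, with arbitrary sequences $p_n\ge2$ and $\alpha_n\in(0,1/4]$. Then

$$\varepsilon_{n,p_n}(\alpha_n)\to0\quad\text{if and only if}\quad\log(1/\alpha_n)=o(\sqrt n).$$

If $\log(1/\alpha_n)/\sqrt n\to\infty$, then $\varepsilon_{n,p_n}(\alpha_n)\to1$.

*Remark 1.* The idea of the proof is as follows. If the size were constant, rejection would be independent of the complete sufficient statistic $\mathbf Y\mathbf Y^\top$. At $\Sigma_2$, the difference of its first two diagonal entries, divided by $2\sqrt n$, would then be nearly standard normal given rejection. Monotonicity forces $T\approx2\ell$ given rejection, while the direction of $\mathbf w$ stays uniform. The difference therefore contains a nearly independent summand $(\ell/\sqrt n)\cos U$, with $U$ a uniform angle. The characteristic function of this summand has zeros, and that of a normal law has none.

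*Remark 2.* Only covariances of rank one or two are used, so the lower bound concerns the range $d\le2$. Normal data satisfy the factor model of Zhang et al. (2019), so the bound also applies to that larger model. Levels with $\ell$ comparable to $\sqrt n$ are not unusual. Their colon data have $n=62$ and a $p$-value near $6\times10^{-4}$, which gives $\ell/\sqrt n\approx0.94$. Our constants are not intended for numerical use at this sample size.

### 2.3. Accuracy Beyond Every Power of $1/n$

At less extreme levels, Theorem 1 can be improved greatly.

**Theorem 3.** Assume (1), $n\ge n_0$ and $\exp(-n^{1/80})\le\alpha\le1/4$. There is a finite, symmetric, coordinatewise nondecreasing function $c$ of $\mathbf s$, homogeneous of degree one and depending only on $n$ and $\alpha$, such that

$$\sup_{p\ge1}\ \sup_{\Sigma\ne0}\left|\frac{\alpha_c(\Sigma)}\alpha-1\right|\le\exp(-n^{1/80}).$$

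**Corollary 2.** Assume (1), $n\ge n_0$ and $p\ge2$. Then

$$\exp\{-4(n/\log n)^{1/2}\}\le\sup_{0<\alpha\le1/4}\ \inf_{c\text{ monotone}}\ \sup_{\Sigma\ne0}|\alpha_c(\Sigma)-\alpha|\le\exp(-n^{1/80}).$$

*Remark 3.* An expansion of $\hat\Sigma$ around $\Sigma$ is unavailable, because $\hat\Sigma$ need not be consistent. We condition instead on the eigenvalues of $\mathbf Y^\top\mathbf Y$. Then $\mathbf X^\top\mathbf X$ is the compression of this matrix to a random hyperplane, which is a small perturbation for every $p$. We correct the threshold repeatedly, and control a growing number of corrections by Cauchy estimates on shrinking complex domains, as in Neishtadt (1984). Theorem 3 is an existence result, and the exponent $1/80$ has not been optimized.

## 3. Concluding Remarks

For normal data and monotone critical values, the $L^2$-norm test in dimension $p\ge2$ can be calibrated with vanishing relative error exactly when $\log(1/\alpha)=o(\sqrt n)$. Higher-order corrections can make the error very small at moderate levels, but they cannot enlarge this range.

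Three questions remain open. The exponents in Corollary 2 do not match. We have not decided whether an exact monotone critical value exists at a fixed level such as $0.05$. Finally, both upper bounds use the rotational invariance of normal samples, and we make no claim about them for nonnormal data.

## Appendix. Technical Proofs

### Proof of Theorem 1

Let $\omega$ be the uniform distribution on the unit sphere of $\mathbb R^N$, and let $\omega_{\mathbf u}$ be the uniform distribution on its equator orthogonal to $\mathbf u$. Klartag and Regev (2011, Section 5) proved that, for a measurable set $B$ with $\omega(B)>0$ and for $0<t<1$,

$$\omega\Big\{\mathbf u:\Big|\frac{\omega_{\mathbf u}(B)}{\omega(B)}-1\Big|\ge t\Big\}\le C\exp\Big\{-\frac{\kappa Nt}{\log(2/\omega(B))}\Big\}.\tag{A.1}$$

Since $T$ is continuous and independent of $\hat\Sigma$, the size equals $\Pr\{\hat P(T)\le\alpha\}$. The law of $\mathbf Y$ is invariant under right multiplication by orthogonal matrices. Hence $\hat P(T)$ has the law of

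$$P^*(\mathbf u)=\omega_{\mathbf u}\{\mathbf v:\|\mathbf Y\mathbf v\|>\|\mathbf Y\mathbf u\|\},$$

where $\mathbf u\sim\omega$ is independent of $\mathbf Y$.

Fix $\mathbf Y$. Almost surely $\mathbf Y^\top\mathbf Y$ is not a multiple of the identity, so $U(\mathbf u)=\omega\{\mathbf v:\|\mathbf Y\mathbf v\|>\|\mathbf Y\mathbf u\|\}$ is uniform on $(0,1)$. Let $t\le1/2$, and put

$$B_+=\{U<\alpha(1+2t)\},\qquad B_-=\{U<\alpha(1-t)\}.$$

Suppose $\mathbf u$ lies outside the exceptional sets in (A.1) for $B_+$ and $B_-$. If $\mathbf u\notin B_+$, then $P^*(\mathbf u)\ge\omega_{\mathbf u}(B_+)>\alpha(1+2t)(1-t)\ge\alpha$. If $\mathbf u\in B_-$, then $P^*(\mathbf u)\le\omega_{\mathbf u}(B_-)<\alpha$. Therefore

$$|\alpha_{c_0}(\Sigma)-\alpha|\le2t\alpha+C\exp(-\kappa nt/\ell).$$

Take $t$ to be a sufficiently large constant multiple of $\ell(\ell+\log n)/n$. The last term is then at most $C\alpha/n$, and the hypotheses ensure $t\le1/2$. □

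### Proof of Theorem 2

We use only covariances supported on the first two coordinates, so we may take $p=2$. Let $c$ be monotone with $\alpha_c\le2\alpha$ everywhere. This loses nothing in (a), since otherwise the relative error of $c$ exceeds one. Write $\Pr_I$ and $\mathrm E_I$ for probability and expectation at $\Sigma=\mathbf I_2$.

*Step 1: On rejection, $T/2$ is close to $\ell$.* Fix $b\ge0$. Suppose $c(\mathbf M)\le b$, and let $\mathbf v$ be a top unit eigenvector of $\mathbf M$. At $\Sigma=\mathbf v\mathbf v^\top$ we have $\hat\Sigma=(\chi_m^2/m)\mathbf v\mathbf v^\top$. By (3),

$$\Pr\{\chi^2_m\le m\lambda_{\max}(\mathbf M)\}\,\Pr(\chi_1^2>b)\le2\alpha.$$

The same inequality holds with $\lambda_{\max}(\mathbf M)$ replaced by its supremum $\lambda^*$ over all such $\mathbf M$.

At $\Sigma=\mathbf I_2$, the event $c(\hat\Sigma)\le b$ forces both diagonal entries of $\hat\Sigma$ to be at most $\lambda^*$. These entries are independent $\chi^2_m/m$ variables. Hence

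$$\Pr\nolimits_I\{c(\hat\Sigma)\le b\}\le\frac{4\alpha^2}{\{\Pr(\chi^2_1>b)\}^2}\le C\alpha^2(1+b)e^{b}.$$

This is trivially true if no such $\mathbf M$ exists.

Under $\Pr_I$, the variable $T/2$ is standard exponential and independent of $\hat\Sigma$. Its subprobability density on the rejection event satisfies

$$g(v)=e^{-v}\Pr\nolimits_I\{c(\hat\Sigma)<2v\}\le\alpha\min\{e^{\ell-v},\ C(1+v)e^{v-\ell}\}.\tag{A.2}$$

Also $\int g\le2\alpha$. Using this on $[\ell-2\log\ell,\ell]$ and (A.2) elsewhere gives, for $\ell\ge2$,

$$\int|v-\ell|\,g(v)\,dv\le C\alpha\log\ell.\tag{A.3}$$

*Step 2: Proof of (a).* Let $\epsilon=\sup_\Sigma|\alpha_c(\Sigma)/\alpha-1|$. Let $j_0=2.4048\ldots$ be the first positive zero of the Bessel function $J_0$. Put $\theta=j_0/\ell$ and $\varphi=\arctan\theta$. For $|\operatorname{Im}z|<\pi/2$, define $\Theta(z)=\sec\varphi\cdot\operatorname{diag}(e^z,e^{-z})$ and

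$$a(z)=(\sec\varphi)^N\,\mathrm E_I\Big[1\{T>c(\hat\Sigma)\}\exp\Big(-\tfrac12\operatorname{tr}[\{\Theta(z)-\mathbf I_2\}\mathbf Y\mathbf Y^\top]\Big)\Big].$$

This function is holomorphic by dominated convergence. For real $z$ it is the size at $\Theta(z)^{-1}$, so $|a(z)-\alpha|\le\epsilon\alpha$. Since $\operatorname{Re}\Theta(x+iy)=\Theta(x)\cos y$, taking absolute values inside the expectation gives

$$|a(x+iy)|\le2\alpha(\cos y)^{-N}.$$

Hadamard's three-lines theorem on $0\le\operatorname{Im}z\le2\varphi$ now yields

$$|a(i\varphi)-\alpha|^2\le3\epsilon\alpha^2(\cos2\varphi)^{-N}.\tag{A.4}$$

Next, $\Theta(i\varphi)=\mathbf I_2+i\theta\operatorname{diag}(1,-1)$. At this point the exponential factor involving $\mathbf X$ has modulus one. The direction of $\mathbf w$ is uniform and independent of $(T,\mathbf X)$, and averaging over it turns the factor involving $\mathbf w$ into $J_0(\theta T/2)$. Since $J_0(\theta\ell)=0$ and $|J_0'|\le1$, (A.3) gives

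$$|a(i\varphi)|\le(1+\theta^2)^{N/2}\int|J_0(\theta v)|g(v)\,dv\le C\alpha\exp\Big(\frac{j_0^2n}{2\ell^2}\Big)\frac{\log\ell}{\ell}.$$

The exponential is at most $n^{1/3}$, because $j_0^2/18<1/3$. Thus $|a(i\varphi)|\le\alpha/2$ for $n\ge n_0$, and (A.4) gives $\epsilon\ge(\cos2\varphi)^N/12$. Finally, $2j_0^2<12$, so for large $\ell$

$$\cos2\varphi=\frac{1-\theta^2}{1+\theta^2}\ge e^{-12/\ell^2}.$$

*Step 3: Proof of (b).* Now let $0<\theta\le1/2$. Average the sizes at the two precision matrices $\mathbf I_2\pm\theta\operatorname{diag}(1,-1)$. Integrating out the direction of $\mathbf w$ gives the factor $I_0(\theta T/2)$, where $I_0$ is the modified Bessel function. The factor involving $\mathbf X$ averages to a hyperbolic cosine, which is at least one. Since $I_0(x)\ge e^{x/2}/3$,

$$2\alpha\ge(1-\theta^2)^{N/2}\int I_0(\theta v)g(v)\,dv\ge\tfrac13e^{-N\theta^2+\theta\ell/4}\int_{\ell/2}^\infty g(v)\,dv.$$

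Choose $\theta=\min\{\ell/(8N),1/2\}$. The last integral is then at most $6\alpha e^{-\theta\ell/8}$. By (A.2), $\int_0^{\ell/2}g\le C\alpha(1+\ell)e^{-\ell/2}$. Adding the two bounds proves (b). □

### Proof of Corollary 1

Sufficiency follows from Theorem 1. If $\ell\ge\delta\sqrt n$ along a subsequence for some $\delta>0$, Theorem 2(a) bounds the error below by $e^{-12/\delta^2}/12$ along it. The last assertion follows from Theorem 2(b). □

### Preliminaries for Theorem 3

Set

$$K=\lceil n^{1/80}\rceil,\qquad R=K^2,\qquad\rho=R^{-9},\qquad\eta=R^{-19}.$$

We take $n$ large, so that $N\ge R^{39}$. Since $\alpha\ge e^{-K}$, a bound $e^{-\kappa R}$ absorbs any fixed power of $R/\alpha$.

Let $\mathcal V$ be the space of real symmetric $N\times N$ matrices with trace zero, with Frobenius norm $\|\cdot\|$. For $\mathbf u\sim\omega$, $P_{\mathbf u}=\mathbf I-\mathbf u\mathbf u^\top$ and $A\in\mathcal V$, put

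$$Q_A=N\mathbf u^\top A\mathbf u,\qquad\Pi_{\mathbf u}A=P_{\mathbf u}AP_{\mathbf u}+m^{-1}(\mathbf u^\top A\mathbf u)P_{\mathbf u}.$$

The map $\Pi_{\mathbf u}$ is the orthogonal projection of $\mathcal V$ onto $\{A:A\mathbf u=\mathbf 0\}$, and $\|A-\Pi_{\mathbf u}A\|^2\le2\|A\mathbf u\|^2$.

Write a standard normal vector as its length times $\mathbf u$. Jensen's inequality then bounds exponential moments of quadratic forms in $\sqrt N\mathbf u$ by the Gaussian ones. Thus, for $\|A\|=1$,

$$\Pr(|Q_A|>x)+\Pr(N\|A\mathbf u\|^2>x)\le Ce^{-\kappa x}.\tag{A.5}$$

These facts extend to complex $A$ by separating real and imaginary parts.

Let $q(A)$ be the upper $\alpha$-quantile of $Q_A/\|A\|$. This variable is continuous, with mean zero and variance at most two. Cantelli's inequality and (A.5) give

$$-0.85\le q(A)\le R/2.\tag{A.6}$$

For $j=1,2$, define

$$\mathcal G_j=\{A\in\mathcal V:A\ne0,\ \lambda_{\min}(A)\ge-jR^{-2}\|A\|\}.$$

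Every element of $\mathcal V$ within distance $\rho$ of a unit-norm element of $\mathcal G_1$ lies in $\mathcal G_2$.

We smooth the rejection indicator with the entire functions

$$k(z)=\frac{\sin(9R^2z)}{\pi z}\Big\{\frac{\sin(4Rz)}{4Rz}\Big\}^{2R},\qquad h(z)=\frac12+\int_0^zk(v)\,dv.$$

The Fourier transform of $k$ equals one near the origin. Hence $\int k=1$, and the moments of $k$ of orders $1,\ldots,R$ vanish. Moreover,

$$|k(z)|\le3R^2e^{17R^2|\operatorname{Im}z|}\min\{1,(4R|z|)^{-2R}\}.\tag{A.7}$$

On the real line, $\int|k|\le3R$ and $|h|\le3R$.

**Lemma 1.** Let $A\in\mathcal G_2$ with $\|A\|=1$. Put $V=Q_A$ and $F(x)=\Pr(V>x)$, and let $-0.9\le x_0\le R$.

(a) For $1/2\le b\le2$, we have $|\mathrm Eh\{(V-x_0)/b\}-F(x_0)|\le e^{-R/2}$.

(b) If $F(x_0)=\alpha$ and $|x-x_0|\le1/R$, then $|F(x)-\alpha|\le CR\alpha|x-x_0|+2e^{-R}$.

Part (a) also holds for $V=\sum_{j\le p}\lambda_j(Z_j^2-1)$ with $\lambda_j\ge0$ and $\sum\lambda_j^2=1$.

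*Proof.* Let $a_j$ be the eigenvalues of $A$, and put $b_j(x)=a_j-x/N$. For real $x$,

$$F(x)=\Pr\Big\{\sum_j b_j(x)Z_j^2>0\Big\},\qquad\sum_j b_j(x)=-x,\qquad\sum_j b_j(x)^2=1+x^2/N.$$

Let $M_x(\zeta)=\prod_j\{1-2\zeta b_j(x)\}^{-1/2}$, with principal branches.

We first bound $M_x$ on the rays $\zeta=re^{\pm i\pi/3}$, $0\le r\le50R$. Put $\gamma(v)=\{v+\log(1-v+v^2)\}/4$. Then

$$\log|M_{x_0}(\zeta)|=-rx_0/2-\sum_j\gamma\{2rb_j(x_0)\}.$$

Since $\gamma'(v)=v(1+v)/\{4(1-v+v^2)\}$, we have $\gamma(v)\ge\kappa v^2$ on $[-1,1]$. Also $\gamma(v)\ge v/4$ for $v\ge1$. All the arguments $2rb_j(x_0)$ are at least $-1$, because $A\in\mathcal G_2$. The sum is therefore at least $\min(4\kappa r^2,r/2)\ge r/2-C$, and $|M_{x_0}(\zeta)|\le Ce^{-r/20}$.

Each factor $1-2\zeta b_j(x_0)$ has distance at least $\sqrt3/2$ from $(-\infty,0]$. For complex $x$ with $|x-x_0|\le1/100$, it follows that $|\log M_x-\log M_{x_0}|\le r/40$. Thus $|M_x(\zeta)|\le Ce^{-r/40}$. For $r\le1/R$ we also have $|M_x(\zeta)-1|\le CRr$. Consequently

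$$\tilde F(x)=\frac13+\frac1{2\pi i}\int_0^{50R}\{M_x(re^{i\pi/3})-M_x(re^{-i\pi/3})\}\frac{dr}r$$

is holomorphic and bounded by $CR$ on the disc $|x-x_0|\le1/100$.

For real $x$ in this disc, use the inversion formula

$$F(x)=\frac12+\frac1\pi\int_0^\infty\operatorname{Im}M_x(iy)\,\frac{dy}y.$$

Move the path to the segment from $0$ to $\zeta_0=50Re^{i\pi/3}$, followed by the vertical half-line from $\zeta_0$. The small arc at the origin changes $1/2$ to $1/3$, so the segment yields $\tilde F(x)$. On the half-line,

$$|1-2(\zeta_0+iy)b_j|^2\ge|1-2\zeta_0b_j|^2+4b_j^2y^2,$$

and hence $|M_x(\zeta_0+iy)|\le|M_x(\zeta_0)|(1+\kappa y^2/|\zeta_0|^2)^{-1/4}$. Its contribution is at most $C|M_x(\zeta_0)|$. We conclude that $|F-\tilde F|\le e^{-R}$ on the real diameter of the disc.

To prove (a), note that $\mathrm Eh\{(V-x_0)/b\}=\int F(x_0+bv)k(v)\,dv$. Let $P$ be the Taylor polynomial of $\tilde F$ at $x_0$ of degree $R$. Integration against $k$ reproduces $P(x_0)$. By Cauchy's estimates, $|(F-P)(x_0+bv)|$ is at most $CR2^{-R}$ for $|v|\le1/400$, and at most $CR^2(400|v|)^R$ otherwise. By (A.7), the total error is at most $CR^22^{-R}+CR^4(100/R)^{2R}\le e^{-R/2}$.

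To prove (b), let $P$ be the Taylor polynomial of degree $2K$. It is within $CR4^{-K}\le\alpha$ of $\tilde F$ on $|x-x_0|\le1/200$. Thus $|P|\le3\alpha$ on $[x_0,x_0+1/200]$. Bernstein's inequality states that a polynomial of degree $D$ bounded by one on $[-1,1]$ is bounded by $|z+\sqrt{z^2-1}|^D$ elsewhere, taking the root of larger modulus. After rescaling, it gives $|\tilde F|\le C\alpha$ on $|x-x_0|\le2/R$, since $K/\sqrt R=1$. Cauchy's estimate for $\tilde F'$ proves (b).

For the last assertion, keep $R$ fixed and let $N\to\infty$, taking $A$ to be the normalized traceless part of $\operatorname{diag}(\lambda_1,\ldots,\lambda_p,0,\ldots,0)$. Eventually $A\in\mathcal G_2$, and $Q_A$ converges in distribution to $V$. The bound in (a) passes to the limit. □

For $\mathbf g\in\mathbb R^N$ with coordinate mean $\bar g$, put $A(\mathbf g)=\{\operatorname{diag}(\mathbf g)-\bar g\mathbf I\}/N$. Let $q^*(\mathbf g)$ be the upper $\alpha$-quantile of $\sum g_ju_j^2$. It is nondecreasing in each coordinate, and

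$$q^*(\mathbf g)=\bar g+\|A(\mathbf g)\|\,q\{A(\mathbf g)\}.$$

**Lemma 2.** Let $\boldsymbol\delta\in[0,\infty)^N$ and $\Delta=\sum\delta_j$. Write $P(\mathbf b)=\Pr(\sum b_jZ_j^2>0)$.

(a) If $P(\mathbf b)=\alpha$, $1\le\|\mathbf b\|\le3/2$ and $\Delta\le1/2$, then $|P(\mathbf b\pm\boldsymbol\delta)-\alpha|\ge\alpha\Delta/(4K)$.

(b) If $A(\mathbf g)\in\mathcal G_1$ has norm one and $\Delta\le\rho$, then $|q^*(\mathbf g\pm N\boldsymbol\delta)-q^*(\mathbf g)|\ge R^{-2}\Delta-e^{-R/2}$.

*Proof.* We first show that

$$\partial_i\log P(\mathbf b)\ge1/(K\|\mathbf b\|)\quad\text{if }b_i\ne0\text{ and }\alpha/2\le P(\mathbf b)\le2\alpha.\tag{A.8}$$

By scaling, take $\|\mathbf b\|=1$, and put $V=\sum b_jZ_j^2$. The convex set $\mathcal C=\{\mathbf z:\sum b_j^2z_j^2\le16K\}$ has Gaussian probability at least $1-\sqrt2e^{-4K}$. On it, $V$ is $8\sqrt K$-Lipschitz.

A standard Gaussian law conditioned on a convex set is a 1-Lipschitz image of the standard Gaussian law (Caffarelli 2000). The Gaussian isoperimetric inequality (Borell 1975) therefore shows that $\Phi^{-1}\{\Pr(V\le x\mid\mathcal C)\}$ increases at rate at least $1/(8\sqrt K)$. Here $\Pr(V>0\mid\mathcal C)$ lies in $[P(\mathbf b)/2,2/3]$, and $(\log\Phi)'\ge\kappa$ on $(-\infty,1]$. Hence, for $0<y\le1$, each of $\Pr(0<V\le y)$ and $\Pr(-y<V\le0)$ is at least $\kappa yP(\mathbf b)/\sqrt K$.

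Multiplying the $\chi_1^2$ density by its argument gives the $\chi^2_3$ density. It follows that $\partial_iP(\mathbf b)$ is the density at zero of $V+b_i\chi^2_2$, with independent summands. Thus

$$\partial_iP(\mathbf b)=\frac1{2|b_i|}\mathrm E\big[e^{-|V|/(2|b_i|)};\,b_iV<0\big]\ge\kappa P(\mathbf b)/\sqrt K,$$

where we took $y=|b_i|$. This proves (A.8) for large $K$.

For (a), move from $\mathbf b$ to $\mathbf b\pm\boldsymbol\delta$ one coordinate at a time. The norm stays in $[1/2,2]$, and $P$ changes continuously and monotonically. Either $P$ leaves $[\alpha/2,2\alpha]$, or (A.8) shows that $\log P$ changes by at least $\Delta/(2K)$. In both cases (a) holds.

For (b), take $b_j=\{g_j-q^*(\mathbf g)\}/N$, and let $y$ be the absolute difference in the statement. There is nothing to prove if $y\ge1/(2R)$. Otherwise, part (a) and Lemma 1(b), applied to the normalization of $A(\mathbf g\pm N\boldsymbol\delta)\in\mathcal G_2$, give $\alpha\Delta/(4K)\le CR\alpha y+2e^{-R}$. This proves (b). □

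We now define the corrected threshold. For $0\ne A\in\mathcal V$, put

$$t_0(A,\mathbf u)=\frac{Q_A}{\|A\|},\qquad t(A,\mathbf u)=\frac{NQ_A}{m\|\Pi_{\mathbf u}A\|},\qquad f(A)=\max\big[\mathrm Ek\{t_0-q(A)\},\ \alpha/R\big].$$

Starting from $\psi_0=q$, let

$$e_j(A)=\mathrm Eh\{t(A,\mathbf u)-\psi_j(\Pi_{\mathbf u}A)\}-\alpha,\qquad\psi_{j+1}=\psi_j+e_j/f.\tag{A.9}$$

Expectations are over $\mathbf u$, and the integrand is taken as zero if $\Pi_{\mathbf u}A=0$. These functions are finite, Borel, and invariant under positive scaling and orthogonal conjugation. Put $r(A)=\|A\|\{\psi_K(A)-q(A)\}$.

**Lemma 3.** Let $A_0\in\mathcal G_1$ with $\|A_0\|=1$. Then $|e_K(A_0)|\le\alpha e^{-2K}$ and $|r(A_0)|\le3R^{-12}$. Moreover, for $A\in\mathcal V$ with $\|A-A_0\|\le\rho/8$,

$$|r(A)-r(A_0)|\le16R^{-3}\|A-A_0\|+e^{-\kappa R}.$$

*Proof.* Write $V=Q_{A_0}$, $q_0=q(A_0)$ and $f_0=\mathrm Ek(V-q_0)$. Let $D(a)$ be the open ball of radius $a$ about $A_0$ in the complexification of $\mathcal V$. On $D(\rho)$, the function $\{\operatorname{tr}(A^2)\}^{1/2}$ is holomorphic and 2-Lipschitz, and it agrees with the norm at real points. We use it in the denominators of $t_0$ and $t$.

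Define the events

$$\mathcal U=\{\|A_0-\Pi_{\mathbf u}A_0\|\le\eta\},\qquad\mathcal U_A=\mathcal U\cap\{\|A-\Pi_{\mathbf u}A\|\le\eta,\ |V|\le R,\ |Q_{A-A_0}|\le R\rho\}.$$

For $A\in D(\rho)$, (A.5) gives $\Pr(\mathcal U_A^c)\le e^{-\kappa R}$. For $\mathbf u\in\mathcal U$, the map $\Pi_{\mathbf u}$ sends $D(a)$ into $D(a+\eta)$.

*Step 1: Basic estimates.* Fix $A\in D(\rho)$. Call a complex random variable $W$ *admissible* if

$$|W-(V-q_0)|\le4(R^{-5}+\rho|V|+|Q_{A-A_0}|).$$

Convex combinations of admissible variables are admissible. If $|x-q_0|\le4R^{-5}$, with $x$ possibly depending on $\mathbf u$, then $t_0-x$ is admissible. So is $t-x$ wherever $\Pi_{\mathbf u}A\in D(\rho)$. A variable defined only on $\mathcal U$ is extended by $V-q_0$.

We claim that every admissible $W$ satisfies

$$\mathrm E[|h(W)|+|k(W)|;\,\mathcal U_A^c]\le e^{-\kappa R},\qquad\mathrm E|k(W)|\le CR^2\alpha,\qquad\mathrm Ek(W)=f_0+O(\alpha/R).\tag{A.10}$$

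By (A.7), $|h(W)|+|k(W)|\le CR^2e^{17R^2|\operatorname{Im}W|}$. The exponential has bounded second moment by (A.5), since $R^2\rho\to0$. The Cauchy–Schwarz inequality gives the first bound.

On $\mathcal U_A$ we have $|W-(V-q_0)|\le12R^{-5}$. Within this distance of $V-q_0$, (A.7) and Cauchy's estimate give

$$|k|+R^{-2}|k'|\le CR^2\big(1\{|V-q_0|\le1/R\}+e^{-R}\big).$$

The event in the indicator has probability at most $C\alpha$, by Lemma 1(b). The other two bounds in (A.10) follow.

Apply Lemma 2(a) with $b_j=a_j-q_0/N$, where the $a_j$ are the eigenvalues of $A_0$, and with $\delta_j=R^{-5}/N$. It gives $\Pr(V>q_0-R^{-5})-\alpha\ge\alpha R^{-5}/(4K)$. By Lemma 1(a) and (A.10), the left side is $R^{-5}\{f_0+O(\alpha/R)\}$. Hence

$$f_0\ge\alpha/(5K).\tag{A.11}$$

*Step 2: A holomorphic starting point.* The function $H(A,x)=\mathrm Eh(t_0-x)-\alpha$ is holomorphic on $D(\rho)\times\mathbb C$. For $|x-q_0|\le R^{-5}$, Lemma 1(a) and (A.10) give

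$$H(A,x)=-f_0(x-q_0)+O(\alpha R^{-6}).$$

Here the change from $A_0$ to $A$ contributes $O(R^2\alpha\cdot R\rho)$. By (A.11) and Rouché's theorem, $H(A,\cdot)$ has a unique, simple zero $\tilde\psi_0(A)$ in $|x-q_0|<R^{-5}$. This zero is holomorphic in $A$, and real for real $A$. The holomorphic function $\tilde f(A)=\mathrm Ek\{t_0-\tilde\psi_0(A)\}$ equals $f_0+O(\alpha/R)$, so $|\tilde f|\ge\alpha/(6K)$.

For real $A\in D(\rho)$ and real $x$ with $|x-q_0|\le2R^{-5}$, we have $\partial_xH\le-\alpha/R$. Lemma 1(a) shows that $H(A,x)$ is within $e^{-R/2}$ of $\Pr(t_0>x)-\alpha$. It follows that

$$|q-\tilde\psi_0|\le e^{-R/3},\qquad|f-\tilde f|\le e^{-\kappa R}\quad\text{at real points of }D(\rho).\tag{A.12}$$

*Step 3: Contraction.* Let $D_j=D(\rho/2-jR^{-10})$ for $0\le j\le K+1$. All these balls contain $D(\rho/4)$. On $D_{j+1}$, define the holomorphic functions

$$\tilde e_j(A)=\mathrm E[h\{t-\tilde\psi_j(\Pi_{\mathbf u}A)\};\,\mathcal U]-\alpha,\qquad d_j=\tilde e_j/\tilde f,\qquad\tilde\psi_{j+1}=\tilde\psi_j+d_j.$$

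They are real at real points. Put $M_j=\sup_{D_{j+1}}|d_j|$.

For $A\in D_1$ and $\mathbf u\in\mathcal U_A$, we have $|t-t_0|\le CR\eta$. Cauchy's estimate gives $|\tilde\psi_0(\Pi_{\mathbf u}A)-\tilde\psi_0(A)|\le CR^4\eta$. Since $H(A,\tilde\psi_0(A))=0$, (A.10) yields $|\tilde e_0|\le CR^6\eta\alpha$. Hence $M_0\le R^{-12}/2$.

Suppose inductively that $j<K$ and $M_0+\cdots+M_j\le R^{-12}$. For $A\in D_{j+2}$ and $\mathbf u\in\mathcal U$, put

$$w=\int_0^1k\{t-\tilde\psi_j(\Pi_{\mathbf u}A)-y\,d_j(\Pi_{\mathbf u}A)\}\,dy.$$

The argument of $k$ is admissible. Using $\tilde e_j=\tilde fd_j$, we obtain the identity

$$\tilde e_{j+1}(A)=\{\tilde f(A)-\mathrm E[w;\mathcal U]\}\,d_j(A)+\mathrm E\big[w\{d_j(A)-d_j(\Pi_{\mathbf u}A)\};\,\mathcal U\big].$$

The first coefficient is $O(\alpha/R)$ by (A.10). On $\mathcal U_A$, Cauchy's estimate gives $|d_j(A)-d_j(\Pi_{\mathbf u}A)|\le2R^{10}\eta M_j$. On the rest of $\mathcal U$, this difference is at most $2M_j$. Therefore

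$$|\tilde e_{j+1}|\le\{C\alpha/R+CR^{12}\eta\alpha+e^{-\kappa R}\}M_j,$$

and so $M_{j+1}\le CM_j/K$. This closes the induction and gives

$$|\tilde\psi_K-\tilde\psi_0|\le R^{-12},\qquad|\tilde e_K|\le\alpha e^{-3K}\quad\text{on }D(\rho/4).\tag{A.13}$$

*Step 4: Comparison with (A.9).* Let $\beta_j$ be the supremum of $|\psi_j-\tilde\psi_j|$ over the real points of $D_j$. By (A.12), $\beta_0\le e^{-R/3}$. While $\beta_j\le R^{-5}$, the arguments of $h$ in $e_j$ and $\tilde e_j$ are both admissible on $\mathcal U$. At real points of $D_{j+1}$, (A.10) and $|h|\le3R$ then give

$$|e_j-\tilde e_j|\le CR^2\alpha\beta_j+e^{-\kappa R}.$$

Together with (A.12), this implies $\beta_{j+1}\le CR^3\beta_j+e^{-\kappa R}$, with constants independent of $j$. Since $K\log R=o(R)$, induction shows that all of $\beta_0,\ldots,\beta_K$ are at most $e^{-\kappa R}$, for a smaller $\kappa$.

The bound on $e_K(A_0)$ now follows from (A.13). Also, at the real points of $D(\rho/4)$, the function $r$ is within $e^{-\kappa R}$ of a holomorphic function bounded by $2R^{-12}$ on that ball. Cauchy's estimate gives the remaining assertions. □

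### Proof of Theorem 3

*Step 1: A monotone critical value.* For $\mathbf s\in[0,\infty)^m$ with coordinate mean $\bar s$, put

$$\mathbf g(\mathbf s)=(\bar s,s_1,\ldots,s_m),\qquad B(\mathbf s)=A\{\mathbf g(\mathbf s)\},\qquad\hat\sigma(\mathbf s)=\|B(\mathbf s)\|.$$

On $\mathcal S=\{\mathbf s:B(\mathbf s)\in\mathcal G_1\}$, define

$$\tilde c(\mathbf s)=\bar s+\hat\sigma(\mathbf s)\,\psi_K\{B(\mathbf s)\}=q^*\{\mathbf g(\mathbf s)\}+r\{B(\mathbf s)\}.$$

We claim that, if $\mathbf s,\mathbf s'\in\mathcal S$ and $\mathbf s\le\mathbf s'$ coordinatewise, then

$$\tilde c(\mathbf s)\le\tilde c(\mathbf s')+e^{-\kappa R}\hat\sigma(\mathbf s').\tag{A.14}$$

By homogeneity, assume that the larger of $\hat\sigma(\mathbf s)$ and $\hat\sigma(\mathbf s')$ equals one. Use the point attaining it as the base point in Lemmas 2(b) and 3. Let $\boldsymbol\delta=\{\mathbf g(\mathbf s')-\mathbf g(\mathbf s)\}/N$ and $\Delta=\sum\delta_j$. Then $\|B(\mathbf s')-B(\mathbf s)\|\le\Delta$.

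If $\Delta\le\rho/8$, then $q^*$ increases by at least $R^{-2}\Delta-e^{-R/2}$, while $r$ changes by at most $16R^{-3}\Delta+e^{-\kappa R}$. Since $\hat\sigma(\mathbf s')\ge1/2$, (A.14) follows.

If $\Delta>\rho/8$, apply Lemma 2(b) to the part of the segment next to the base point, and use monotonicity of $q^*$ on the rest. The increase in $q^*$ is at least $R^{-11}/8-e^{-R/2}$. This exceeds the largest possible change $6R^{-12}$ in $r$, so (A.14) holds again.

Now define, on all of $[0,\infty)^m$,

$$c(\mathbf s')=\max\big[0,\ \sup\{\tilde c(\mathbf s):\mathbf s\in\mathcal S,\ \mathbf s\le\mathbf s'\}\big].$$

This function is symmetric, homogeneous and nondecreasing. It is finite by (A.6) and Lemma 3. Homogeneity and monotonicity make it continuous on each relatively open face of the orthant, so it is Borel. By (A.14),

$$\tilde c\le c\le\max(0,\ \tilde c+e^{-\kappa R}\hat\sigma)\quad\text{on }\mathcal S.\tag{A.15}$$

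*Step 2: Typical Gram matrices.* Put $\tau=\operatorname{tr}(\Sigma)$ and $\sigma^2=\operatorname{tr}(\Sigma^2)$. Let $G$ be the Gram matrix of $\nu\in\{m,N\}$ independent $\mathcal N_p(\mathbf 0,\Sigma)$ vectors. We claim that, with probability at least $1-e^{-R}$,

$$\Big|\frac{\operatorname{tr}(G)}\nu-\tau\Big|\le\frac\sigma{1000},\qquad\Big|\frac{\|G-\tau\mathbf I\|}{\nu\sigma}-1\Big|\le\frac1{1000},\qquad\lambda_{\min}(G-\tau\mathbf I)\ge-2\nu^{3/4}\sigma.\tag{A.16}$$

The variable $\operatorname{tr}(G)/\nu$ has mean $\tau$ and variance $2\sigma^2/\nu$. The variable $\|G-\tau\mathbf I\|^2$ has mean $\nu(\nu+1)\sigma^2$. Its variance is at most $C\nu^3\sigma^4$, because each squared entry has second moment at most $C\sigma^4$ and is independent of all but $O(\nu)$ others.

A polynomial of degree at most four in Gaussian variables deviates from its mean by $x$ standard deviations with probability at most $Ce^{-\kappa\sqrt x}$ (Janson 1997, chap. 6). Thus the first two bounds fail with probability at most $C\exp(-\kappa\nu^{1/4})$.

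For a fixed unit vector $\mathbf v$, we have $\Pr(\mathbf v^\top G\mathbf v\le\tau-x\sigma)\le e^{-x^2/4}$ (Laurent and Massart 2000, Lemma 1). Apply this with $x=\nu^{3/4}$ on a $1/\nu$-net of the sphere with at most $(3\nu)^\nu$ points. The second bound in (A.16) limits the approximation error to $3\sigma$. This proves the third bound.

Let $A$ be the traceless part of $\mathbf Y^\top\mathbf Y/N$. By (A.16) with $\nu=N$, we have $A\in\mathcal G_1$ with probability at least $1-e^{-R}$. By (A.16) with $\nu=m$, the event

$$\mathcal E=\{\mathbf s\in\mathcal S,\ |\bar s-\tau|\le\sigma/100,\ |\hat\sigma/\sigma-1|\le1/100\}$$

also has probability at least $1-e^{-R}$. It depends only on $\mathbf X$.

*Step 3: The size.* On $\mathcal E$, (A.6) and Lemma 3 give $(\tilde c-\tau)/\sigma\in[-0.88,R-1]$. The variable $(T-\tau)/\sigma$ is independent of $\mathbf X$ and has the form in the last assertion of Lemma 1. Apply Lemma 1(a), with $b=\hat\sigma/\sigma$, at the thresholds $\tilde c$ and $\tilde c+e^{-\kappa R}\hat\sigma$. Since $T>0$ almost surely and $|h'|\le3R^2$, (A.15) gives

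$$\Pr(T>c\mid\mathbf X)=\mathrm E\big[h\{(T-\tilde c)/\hat\sigma\}\mid\mathbf X\big]+O(e^{-\kappa R})\quad\text{on }\mathcal E.$$

As $|h|\le3R$, it follows that

$$\alpha_c(\Sigma)=\mathrm Eh\Big[\frac{T-\bar s}{\hat\sigma}-\psi_K\{B(\mathbf s)\}\Big]+O(e^{-\kappa R}).$$

Let $\mathbf u_1$ be the first coordinate vector of $\mathbb R^N$. The matrix $\Pi_{\mathbf u_1}A$ is orthogonally similar to $B(\mathbf s)$, and $t(A,\mathbf u_1)=(T-\bar s)/\hat\sigma$. The law of $A$ is invariant under orthogonal conjugation, so we may replace $\mathbf u_1$ by an independent $\mathbf u\sim\omega$. By (A.9),

$$\alpha_c(\Sigma)=\alpha+\mathrm E\,e_K(A)+O(e^{-\kappa R}).$$

Lemma 3 bounds $|e_K(A)|$ by $\alpha e^{-2K}$ when $A\in\mathcal G_1$, and $|e_K(A)|\le3R+1$ always. Therefore

$$|\alpha_c(\Sigma)-\alpha|\le\alpha e^{-2K}+e^{-\kappa R}\le\alpha e^{-K}$$

for $n\ge n_0$. No constant depends on $p$, $\Sigma$ or $\alpha$. □

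### Proof of Corollary 2

The middle quantity is $\sup_\alpha\alpha\,\varepsilon_{n,p}(\alpha)$. For the upper bound, use Theorem 3 when $\alpha\ge\exp(-n^{1/80})$, and $\varepsilon_{n,p}(\alpha)\le1$ otherwise. For the lower bound, take $\ell=3(n/\log n)^{1/2}$ in Theorem 2(a). This gives $\alpha\,\varepsilon_{n,p}(\alpha)\ge e^{-\ell}n^{-4/3}/12$, which exceeds the stated bound for large $n$. □
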